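# THE PRICE OF WEAK EXCITATION IN THE GLOBAL REGRET OF DISTRIBUTED ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The logarithmic regret bound of Sayin, Vanli and Kozat for diffusion LMS grows at least linearly with the condition number $\kappa$ of the regressors. We determine how much of this growth is unavoidable when observations are bounded, information travels one hop per round, and predictions may be nonlinear in the regressor. Let $\Delta$ be the network diameter, $T\ge\Delta$ the horizon, and $m=16+\min\{\log\kappa,T/\Delta\}$. On networks with two large node sets far apart, such as paths, rings and grids, the minimax global regret per node for a scalar parameter has order
$$\log 2T+\Delta\left(\frac{\log m}{\log 2\Delta}+\log\log m\right).$$
Thus logarithmic regret needs no excitation at all, but the coefficient of $\log T$ then rises from a constant to $\Delta/\log 2\Delta$. In fixed dimension $p\ge2$, with at least $4p$ nodes and $\kappa$ above a constant, the order is $\log 2T+\Delta m$. The upper bounds hold on every connected network.

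*Index Terms*— Regret, lower bound, distributed estimation, excitation, scale invariance

## I. INTRODUCTION

In distributed estimation, nodes fit a common linear model while exchanging information only with their neighbors. In [1], the authors charge the estimate of every node on the data of all nodes, average over the nodes, and compare the result with the unconstrained least-squares fit. They state a logarithmic bound on this global regret for diffusion LMS. The bound is inversely proportional to a strong convexity constant, so it becomes void when the regressors can be weak.

For a single learner, the forecaster of [2], [3] reduces the dependence on the regressor scale to a logarithm. In [4], the authors ask whether it can be removed. In [5], the answer is shown to depend on the dimension: scale-free regret is logarithmic for a scalar parameter and linear otherwise. Over networks, the usual measure is the regret of each single node. For strongly convex costs, a network factor must then multiply $\log T$ [6]. Regression on an unbounded domain is treated under that measure in [7], with regret $O(T^{3/4})$, and in [8], with two ridge forecasters on alternate blocks. Lower bounds for a single node do not apply to the global regret, since a well-informed node can offset the loss of another.

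We find the joint dependence of the global regret on horizon, diameter and excitation, up to constants, for networks with two large, distant node sets. The scalar rate comes from a limit on how fast such a network can turn a small risk into a large gain. If it risks a loss of at most $W$ during $L$ rounds in which the two sets are out of contact, it can gain only $O(\min\{L^2W,\sqrt{LW}\})$. A ladder of step sizes shows that polynomial and square-root growth are both attainable.

Several tools are borrowed. Raising the stake with past gains follows reward doubling [9]. Alternating copies to absorb a delay is due to [10]. That disagreement between nodes has only a second-order cost is familiar from local SGD [11]. The construction for $p\ge2$ adapts the binary-search adversary of [12]. All proofs below are self-contained.

## II. DISTRIBUTED IMPLEMENTATION

The network is a connected undirected graph with $N\ge2$ nodes and diameter $\Delta$. At time $t$, node $i$ receives a regressor¹ $\mathbf u_{i,t}\in\mathbb R^p$ and an observation $d_{i,t}$. A data sequence is *admissible* if, for all $i$ and $t$,
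$$|d_{i,t}|\le D,\qquad \|\mathbf u_{i,t}\|^2\le\kappa H,\qquad \frac1N\sum_{i=1}^N\mathbf u_{i,t}\mathbf u_{i,t}^T\succeq H\mathbf I_p, \tag{1}$$
where $H>0$ and $\kappa\ge1$. By $\kappa=\infty$ we mean that the regressors are unrestricted. In [1], every local cost is assumed strongly convex. Its Hessian has rank at most one, so that assumption forces $p=1$. Condition (1) is weaker and makes sense in every dimension.

At time $t$, node $j$ may use the data of node $i$ up to time $t-\max\{1,\operatorname{dist}(i,j)\}$. This is the information that can reach it under the adapt-then-combine strategy. It then chooses a prediction rule $\hat d_{j,t}:\mathbb R^p\to\mathbb R$. The graph, $T$, and the constants in (1) are known. The global regret is
$$\mathrm{Regret}_T=\frac1N\sum_{t=1}^T\sum_{i,j=1}^N\big(d_{i,t}-\hat d_{j,t}(\mathbf u_{i,t})\big)^2-\min_{\mathbf w\in\mathbb R^p}\sum_{t=1}^T\sum_{i=1}^N\big(d_{i,t}-\mathbf w^T\mathbf u_{i,t}\big)^2. \tag{2}$$
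For linear rules $\hat d_{j,t}(\mathbf u)=\mathbf w_{j,t}^T\mathbf u$, this is the regret of [1]. We consider deterministic strategies. Against data fixed in advance this loses nothing, since replacing a random rule by its mean does not increase the expected cost.

We allow nonlinear rules, as in [2], [3], because linear rules cannot avoid a linear dependence on $\kappa$. To see this, let $p=D=H=1$ and $\kappa<\infty$, and give all nodes $u=d=1$. Let $n=\min\{T,\lceil\kappa/8\rceil\}$. If the average estimate stays below $1/2$ for $n$ rounds, the regret is at least $Nn/4$. Otherwise, switch to $u=\sqrt\kappa$, $d=0$ from the first round in which it reaches $1/2$. The network then pays at least $N\kappa/4$, while $w=0$ pays at most $N\kappa/8$. Hence linear rules have regret at least $\frac N4\min\{T,\kappa/8\}$.

¹ Vectors and matrices are bold, $\log$ is to base 2, $(x)_+=\max\{x,0\}$, and $\operatorname{clip}$ is the projection onto $[-1,1]$.

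## III. MINIMAX REGRET BOUNDS

Let $\mathcal R_T$ be the infimum over strategies of the supremum of (2) over admissible data, and let
$$m=16+\min\{\log\kappa,\;T/\Delta\}.$$
We call the network *$\alpha$-spread* if it contains two sets of at least $\alpha N$ nodes at distance at least $\alpha\Delta$, where $\alpha>0$. Paths, rings, and grids and tori of fixed dimension are $\alpha$-spread with $\alpha$ independent of their size.

On such networks, the bound stated in [1] has order at least $ND^2\kappa\Delta\log T$. Indeed, its gradient bound satisfies $G^2/H\ge\kappa D^2$ in the worst case. Its mixing constants satisfy $\theta\beta^t\ge\alpha$ for $t<\alpha\Delta$, so $\theta/(1-\beta)\ge\alpha^2\Delta$.

**Theorem 1.** *Let $p=1$, $1\le\kappa\le\infty$, $T\ge\Delta$, and*
$$\Psi=\log 2T+\Delta\left(\frac{\log m}{\log2\Delta}+\log\log m\right).$$
*On every connected network, $\mathcal R_T\le CND^2\Psi$ for an absolute constant $C$. On every $\alpha$-spread network, $\mathcal R_T\ge c_\alpha ND^2\Psi$ for some $c_\alpha>0$. The lower bound holds even if all nodes have the same regressor in each round.*

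**Theorem 2.** *Let $p\ge2$, $1\le\kappa\le\infty$ and $T\ge\Delta$. On every connected network,*
$$\mathcal R_T\le CpND^2(\log2T+\Delta m).$$
*If the network is $\alpha$-spread, $N\ge4p$, and $\kappa$ is at least a constant $\kappa_0(p,\alpha)$, then for some $c_{p,\alpha}>0$,*
$$\mathcal R_T\ge c_{p,\alpha}ND^2(\log2T+\Delta m).$$

For bounded $\kappa$, the network cost in Theorem 1 is additive. For $\kappa=\infty$ and $T\ge4\Delta^2$, the rate $\Psi$ has order $\Delta(\log T/\log2\Delta+\log\log T)$, so no strategy keeps that cost additive on $\alpha$-spread networks.

In the proofs we scale to $D=1$ and measure performance against the zero predictor. Over a given set of rounds, write
$$\langle f\rangle=\frac1N\sum_t\sum_i f(\mathbf u_{i,t},d_{i,t}).$$
The *mass* of a set of data points is their number divided by $N$. The *gains* of the network and of a fixed $\mathbf w$ are
$$\mathcal G=\frac1{N^2}\sum_t\sum_{i,j}\Big(2d_{i,t}\hat d_{j,t}(\mathbf u_{i,t})-\hat d_{j,t}(\mathbf u_{i,t})^2\Big),\qquad \mathcal G(\mathbf w)=\big\langle2d\,\mathbf w^T\mathbf u-(\mathbf w^T\mathbf u)^2\big\rangle .$$
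Then $\mathrm{Regret}_T/N=\max_{\mathbf w}\mathcal G(\mathbf w)-\mathcal G$, and no predictor gains more than 1 per round.

## IV. PROOF OF THE LOWER BOUNDS

Take distant sets $\mathcal A,\mathcal B$ as in the definition, of equal size, and put
$$a=2|\mathcal A|/N,\qquad L=\lceil\operatorname{dist}(\mathcal A,\mathcal B)/2\rceil .$$
Then $2\alpha\le a\le1$ and $\alpha\Delta/2\le L\le\Delta$. No node is within distance $L-1$ of both sets. Hence, during a *block* of $L$ consecutive rounds, each node sees that block's data from at most one of the two sets.

Fix a strategy and let $R$ be its worst-case regret divided by $N$. We may assume $R<\infty$.

### A. The scalar case

Scale to $H=1$. On every admissible prefix,
$$\mathcal G(w)-\mathcal G\le R\qquad\text{for all }|w|\le1, \tag{3}$$
because the prefix can be continued with $u=1$, $d=w$, where $w$ makes no error.

The term $\log 2T$ follows from the classical Bayesian argument [2]. Let $u=1$ and draw $q$ uniformly from $[0,1]$. In each round, give all nodes the same fresh observation, equal to $1$ with probability $q$ and to $-1$ otherwise. In round $t$, the expected excess cost of any rule over $w=2q-1$ is at least the mean posterior variance of $2q-1$. Thus
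$$R\ge\sum_{t=1}^T\frac{2}{3(t+1)}. \tag{4}$$

From now on, all nodes share the same regressor. The observations are $x_t\in[-1,1]$ on $\mathcal A$, $y_t\in[-1,1]$ on $\mathcal B$, and zero elsewhere.

**Lemma 1.** *Fix the past and the regressor value for the next block. Suppose that, for all $x,y\in[-1,1]^L$, the gain on every initial part of the block is at least $-W$, where $W\ge0$. Then the gain of the block on $x\equiv y\equiv1$ is at most*
$$\min\{10L^2W,\;3\sqrt{LW}\}.$$

*Proof.* Let $v_{j,t}$ be the prediction of node $j$ and $F_t=\frac aN\sum_jv_{j,t}$. Round $t$ gains
$$F_t\,(x_t+y_t)-\frac1N\sum_jv_{j,t}^2 .$$
Partition the nodes into a class whose predictions depend only on $x$ and a class whose predictions depend only on $y$.

On $x\equiv1$, $y\equiv-1$, the linear term vanishes, so $\frac1N\sum_{j,t}v_{j,t}^2\le W$. The first class makes the same predictions on $x\equiv y\equiv1$. The symmetric argument covers the second class. Hence $\frac1N\sum_{j,t}v_{j,t}^2\le2W$ on $x\equiv y\equiv1$. By Cauchy–Schwarz, the gain there is at most $2\sqrt{2LW}\le3\sqrt{LW}$.

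For the other bound, note that
$$K_t=W+\sum_{s\le t}F_s(x_s+y_s)\ge0$$
on all data. Since $F_t$ is chosen before $x_t$ and $y_t$, the choices $x_t=y_t=\pm1$ give $|F_t|\le K_{t-1}/2$. Write $F_t(x,y)$ for the value on constant sequences. If $|x+y|\le\delta:=1/L$, then $K_{t-1}\le(1+\delta/2)^LW\le2W$, and so $|F_t(x,y)|\le W$.

Since $F_t(x,y)$ is a function of $x$ plus a function of $y$,
$$\begin{aligned}F_t(x+\delta,x+\delta)-F_t(x,x)={}&F_t(x+\delta,-x)-F_t(x,-x)\\&+F_t(-x,x+\delta)-F_t(-x,x).\end{aligned}$$
The right side is at most $4W$. Summing over $x=0,\delta,\dots,1-\delta$ gives $F_t(1,1)\le(4L+1)W$. The gain is therefore at most $2L(4L+1)W\le10L^2W$. □

By (3) with $w=0$, the lemma applies to the first block with $u=1$ and $W=R$. On $x\equiv y\equiv1$, the comparator $w=a$ gains $a^2L$. So $a^2L\le R+3\sqrt{LR}$, which yields
$$R\ge a^4L/16. \tag{5}$$
Bounds (4) and (5) suffice when $m$ is below any constant depending on $\alpha$. We therefore take $m$ large, and set
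$$n_1=\left\lfloor\frac{\log m}{4\log(11L^2)}\right\rfloor,\quad n_2=\left\lfloor\tfrac12\log\log m\right\rfloor,\quad n=\max\{n_1,n_2\},\quad J=\lceil m^{3/4}\rceil .$$
We will prove $R\ge a^2nL/4$, so we may assume $R\le nL$. Then $\varepsilon:=R/J\le Lm^{-1/2}$.

Consider episodes $e=0,\dots,J-1$ of $n$ blocks each, with regressor $7^e$ in episode $e$. For large $m$ we have $49^J\le\kappa$ and $JnL\le T$, so these episodes are admissible.

Build the data one episode at a time. If some observations make the gain on an initial part of the episode smaller than $-\varepsilon$, use them. Complete the episode with zero observations, on which the gain is nonpositive. This cannot happen in all $J$ episodes, since the total gain would be below $-R$, contrary to (3).

So we reach an episode $e$ in which every initial part has gain at least $-\varepsilon$, whatever $x$ and $y$ are. In this episode use $x\equiv y\equiv1$. Let $L\omega_r$ be $\varepsilon$ plus the gain of its first $r$ blocks. Lemma 1 applies to block $r+1$ with $W=L\omega_r$, and gives
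$$\omega_0\le m^{-1/2},\qquad\omega_{r+1}\le\min\{11L^2\omega_r,\;\omega_r+3\sqrt{\omega_r}\}.$$
The first term in the minimum gives $\omega_{n_1}\le m^{-1/4}$. The second is at most $4\sqrt{\omega_r}$ while $\omega_r\le1$. By induction, for $r\le n_2$ and large $m$,
$$\omega_r\le16\,m^{-2^{-r-1}}\le16\cdot2^{-\frac12\sqrt{\log m}} .$$
In either case, $\omega_n\le a^2/4$ for large $m$. The earlier episodes have negative gain, so the total gain through episode $e$ is at most $a^2L/4$.

The comparator $w=a7^{-e}$ gains $a^2$ per round in episode $e$. In episode $e-s$ it gains at least $-3a^27^{-s}$ per round. Its total gain is at least $a^2nL/2$, and (3) gives $R\ge a^2nL/4$.

Finally, $n_2\ge1$ and $\log(11L^2)\le4\log2\Delta$. Hence $n$ is at least a constant times $\log m/\log2\Delta+\log\log m$. Together with (4), this proves the lower bound of Theorem 1.

### B. Higher dimensions

Shrink $\mathcal A$ and $\mathcal B$, if necessary, to $\lfloor N/4\rfloor$ nodes each, and redefine $a$ accordingly. Then $a\ge a_0:=\min\{2\alpha,1/4\}$. Set $\kappa_0=(144p/a_0)^2$ and scale to $H=1/(4p)$.

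Split the remaining nodes into $p$ groups of at least $N/(4p)$ nodes. Group $q$ always has the $q$th unit vector as its regressor, which ensures the excitation in (1). Running the argument for (4) on the first group, with all other observations and the regressors on $\mathcal A\cup\mathcal B$ zero, gives the term $\log2T$.

For the term $\Delta m$, give the groups zero observations and use $n=\lfloor\min\{T/L,\frac14\log\kappa\}\rfloor$ blocks. Note that $n\ge1$ and $m\le24n$. Independently for each block $r$, draw uniform signs $x_r,y_r$ with $\Pr(x_r=y_r)=1/3$. These are the observations on $\mathcal A$ and $\mathcal B$ throughout the block. Put
$$z_r=\frac{x_r+y_r}2,\qquad\vartheta_r=\sum_{s<r}2^{-s}z_s,\qquad K^2=\frac{18}a .$$
In block $r$, both sets have the regressor $\mathbf u_r=K2^r(1,-\vartheta_r,0,\dots,0)^T$. It is admissible because $\|\mathbf u_r\|^2\le36\sqrt\kappa/a\le\kappa H$.

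Let $\mathbf w=K^{-1}(\vartheta_{n+1},1,0,\dots,0)^T$. Then
$$\mathbf w^T\mathbf u_r=z_r+\tau_r,\qquad \tau_r=\sum_{r<s\le n}2^{r-s}z_s .$$
Here $\mathbb Ez_r^2=1/3$ and $\mathbb E\tau_r^2\le1/9$. So the expected gain of $\mathbf w$ per round is at least
$$a\,\mathbb E(z_r^2-\tau_r^2)-K^{-2}\ge a/6 .$$
A node sees at most one of $x_r,y_r$, and $\mathbb E[z_r\mid x_r]=x_r/3$, with the same formula for $y_r$. The network thus gains at most $a/9$ per round in expectation.

After block $n$, use zero regressors on $\mathcal A\cup\mathcal B$ and observations $\mathbf w^T\mathbf u$ everywhere. We obtain $R\ge anL/18$, which proves the lower bound of Theorem 2.

## V. PROOF OF THE UPPER BOUNDS

In this section, blocks have length $L=\max\{2\Delta,2^{10}\}$, except that the last may be shorter. Sums over the data of one block can be collected and broadcast along a spanning tree during the next block.

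We run two independent copies of a strategy, one on the odd blocks and one on the even blocks. Within a copy, all nodes know the sums over all its earlier blocks. It suffices to bound $\mathcal G(\mathbf w)-\mathcal G$ for one copy.

### A. Local adaptation within a block

Given a rule $c$ with values in $[-1,1]$, a feature map $\mathbf h$, and a step size $\mu\ge0$, node $j$ uses
$$\hat d_{j,t}(\mathbf u)=\operatorname{clip}\Big(c(\mathbf u)+\mu\,\mathbf h(\mathbf u)^T\sum_{s<t}\mathbf g_{j,s}\Big),\qquad \mathbf g_{j,s}=\mathbf h(\mathbf u_{j,s})\big(d_{j,s}-c(\mathbf u_{j,s})\big). \tag{6}$$
The sum runs over the current block and involves only the node's own data.

**Lemma 2.** *With $Q=\langle\|\mathbf h\|^2\rangle$ and $\mathbf y=\langle\mathbf h\,(d-c)\rangle$ taken over the block, the gain of (6) satisfies*
$$\mathcal G\ge\langle2cd-c^2\rangle+\mu\|\mathbf y\|^2-4\mu Q-4\mu^2LQ^2 .$$

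*Proof.* Clipping cannot reduce the gain, so we omit it. Put $\boldsymbol\sigma_{j,t}=\sum_{s<t}\mathbf g_{j,s}$. On the data of node $i$, the gain of node $j$ exceeds that of $c$ by
$$2\mu\,\boldsymbol\sigma_{j,t}^T\mathbf g_{i,t}-\mu^2\big(\boldsymbol\sigma_{j,t}^T\mathbf h(\mathbf u_{i,t})\big)^2 .$$
Let $\bar{\mathbf g}_t$ be the average of $\mathbf g_{i,t}$ over $i$. Averaged over $i,j$ and summed over $t$, the first term equals
$$\mu\Big(\|\mathbf y\|^2-\sum_t\|\bar{\mathbf g}_t\|^2\Big)\ge\mu\|\mathbf y\|^2-4\mu Q .$$
For the second term, Cauchy–Schwarz gives $\frac1N\sum_j\|\boldsymbol\sigma_{j,t}\|^2\le4LQ$ for every $t$. □

The *ridge strategy* has a feature map $\boldsymbol\phi$ and a parameter $\lambda>0$. Before its $r$th block, it computes over its earlier blocks
$$\mathbf P_r=\lambda\mathbf I+\langle\boldsymbol\phi\boldsymbol\phi^T\rangle,\qquad\mathbf x_r=\mathbf P_r^{-1}\langle\boldsymbol\phi\,d\rangle .$$
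It then uses (6) with $c=\operatorname{clip}(\mathbf x_r^T\boldsymbol\phi)$, $\mathbf h=\mathbf P_r^{-1/2}\boldsymbol\phi$ and $\mu=2$. Let $\ell_r=\min\{1,Q\}$ for that block.

**Lemma 3.** *Over the first $n$ blocks of the ridge strategy, for every $\mathbf z$,*
$$\big\langle2d\,\mathbf z^T\boldsymbol\phi-(\mathbf z^T\boldsymbol\phi)^2\big\rangle-\mathcal G\le\lambda\|\mathbf z\|^2+\sum_{r\le n}(8\ell_r+16L\ell_r^2).$$
*Moreover, $\sum_{r\le n}\ell_r\le\log\det(\mathbf P_{n+1}/\lambda)$.*

*Proof.* Let $\Phi$ be the maximum over $\mathbf z$ of the first bracket minus $\lambda\|\mathbf z\|^2$. Initially $\Phi=0$. We show that in block $r$ it increases by at most the block's gain plus $8\ell_r+16L\ell_r^2$.

If $Q>1/2$, this holds because $\Phi$ increases by at most $L$ and clipped predictions gain at least $-3L$.

If $Q\le1/2$, put $f=\mathbf x_r^T\boldsymbol\phi$ and $e=f-c$. Completing the square around $\mathbf x_r$ bounds the increase by
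$$\langle2df-f^2\rangle+\|\langle\mathbf h\,(d-f)\rangle\|^2 .$$
Since $e(d-c)\le0$, the first term is at most $\langle2cd-c^2\rangle-\langle e^2\rangle$. The second is at most $2\|\mathbf y\|^2+2Q\langle e^2\rangle$. Their sum is at most $\langle2cd-c^2\rangle+2\|\mathbf y\|^2$, and Lemma 2 gives the claim.

Finally, $\ell_r\le\log(1+Q)\le\log(\det\mathbf P_{r+1}/\det\mathbf P_r)$. □

This already gives the upper bound of Theorem 2. If $\log\kappa\ge T/\Delta$, the zero predictor suffices. Otherwise take $\boldsymbol\phi(\mathbf u)=\mathbf u$ and $\lambda=LH$. Over all $T$ rounds, the minimizer in (2) satisfies
$$HT\|\mathbf w_*\|^2\le\langle(\mathbf w_*^T\mathbf u)^2\rangle\le\langle d^2\rangle\le T,$$
so $\lambda\|\mathbf w_*\|^2\le L$. By (1), $r\lambda\mathbf I\preceq\mathbf P_r\preceq(1+(r-1)\kappa)\lambda\mathbf I$, and hence $\ell_r\le\kappa/r$. Splitting the second sum below at $r=\kappa^2$, we get
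$$\sum_r\ell_r\le p\log(1+\kappa T),\qquad\sum_r\ell_r^2\le p\log(1+\kappa^3)+2 .$$
Lemma 3 now completes the proof of Theorem 2.

We also need the case of a scalar feature with $|\phi|\le1$ and $\lambda=L$. Here $\ell_r=(P_{r+1}-P_r)/P_r$ and $P_{r+1}-P_r\le L\le P_r$. Thus $\ell_r^2\le2L(1/P_r-1/P_{r+1})$, and Lemma 3 gives
$$\langle2dz\phi-z^2\phi^2\rangle-\mathcal G\le Lz^2+8\log2T+32L . \tag{7}$$

### B. A ladder of step sizes

Now let $p=1$. We cannot afford the cost (7) at every scale of the regressors. We first build a strategy that risks very little on a scale, yet gains when that scale carries a signal. Set $\Lambda=2^{17}$ and
$$k=2\Lambda^2+\lceil\log\log m\rceil+\left\lceil\frac{2\log m}{\log L}\right\rceil+\left\lceil\frac{\log2T}{L}\right\rceil,\qquad M=kL .$$
Then $M=O(\Psi)$. Define
$$\epsilon_0=\tfrac12,\qquad\epsilon_{r+1}=\max\{\epsilon_r^2,\;\epsilon_r/\sqrt L\},\qquad b_r=\epsilon_r/64 .$$
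Each step either doubles $\log(1/\epsilon_r)$ or adds $\frac12\log L$ to it. Hence $\epsilon_k\le1/m$.

The *ladder strategy* has a scalar feature $h$ with $|h|\le1$. It proceeds in *stages*, each a run of blocks at some level $r\in\{0,\dots,k\}$. The first stage has level $k$.

Let $y=\langle hd\rangle/L$ over the completed blocks of the current stage. The next block uses (6) with $c=b_ryh$ and $\mu=b_r/L$. After each block:

- If $|y|\ge1$, the stage *succeeds*, and the next stage has level $\max\{r-1,0\}$.
- Otherwise, if $\langle h^2\rangle\ge L$ over the stage, it *fails*, and the next stage has level $\min\{r+1,k\}$.
- Otherwise, the stage continues.

**Lemma 4.** *If $\langle h^2\rangle\le2M$ over a run of the ladder strategy, then*
$$\mathcal G\ge2^{-9}\big(|\langle hd\rangle|-11M\big)_+-M/m .$$

*Proof.* For one block, write $b=b_r$, $\delta=\langle hd\rangle/L$ and $q=\langle h^2\rangle/L$. Since $|y|,|\delta|,q\le1$, Lemma 2 gives
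$$\begin{aligned}\mathcal G/L&\ge2by\delta-b^2y^2q+b(\delta-byq)^2-4bq/L-4b^2q^2\\&\ge b\big((y+\delta)^2-y^2\big)-(7b^2+4b/L)\,q .\end{aligned}$$
Over a stage, the values $q$ sum to at most 2. Also $14b_r^2+8b_r/L\le b_{r+1}/2\le b_r/2$, because $L\ge2^{10}$. So a success at level $r$ gains at least $Lb_r/2$, and any other stage at that level loses at most $Lb_{r+1}/2$. We count an unfinished final stage as a failure.

The level starts at $k$. Thus each failure at a level $r<k$ can be paired with a distinct earlier success at level $r+1$, which covers its loss. The number of failures is $n_f\le2k+1\le3k$. Those at level $k$ lose at most $3kLb_{k+1}/2\le M/m$ in total.

A success ends with $|y|\le2$ and a failure with $|y|<1$. Taking $\langle hd\rangle$ over the whole run, there are therefore at least $(|\langle hd\rangle|/L-n_f)/2$ successes. At most $k+n_f$ of them occur at positive levels. This leaves at least $(|\langle hd\rangle|-11M)_+/(2L)$ successes at level 0. These are unpaired, and each gains at least $2^{-8}L$. □

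### C. Searching over scales

For a scale $s>0$, let $h_s(u)=u/s$ if $|u|\le s$, and $h_s(u)=0$ otherwise. Points with $|u|>s$ are *heavy* for that scale.

During a *search phase*, let $S=\langle ud\rangle$ and $V=\langle u^2\rangle$ be taken from the start of the phase. Put
$$Z=\max_w(2wS-w^2V),$$
so that $Z=S^2/V$ when $V>0$, and $Z=0$ otherwise.

The nodes predict zero for the first $k$ blocks, and after that for as long as $V=0$. They then run *epochs*. An epoch that starts with $V=V_e$ runs a fresh ladder strategy with feature $h_s$, where $s=\sqrt{V_e/M}$. It ends after the first block at which $V\ge2V_e$.

The whole phase stops after the first block at which either $Z\ge\Lambda^2M$ (*detection*) or $V\ge\kappa HM$ (*saturation*). Saturation never occurs if $\kappa=\infty$.

**Lemma 5.** *After every block of a search phase, $Z\le2\Lambda^2M$ and the gain of the phase is at least $-M$. At detection, the gain is at least $50M$.*

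*Proof.* One block increases $Z$ by at most $L$, which gives the first claim.

Let $J$ be the number of epochs so far. Clearly $J\le\lceil T/L\rceil$. For finite $\kappa$ and $J\ge1$, (1) gives $V_1\ge HM$, so $2^{J-1}HM\le V_J<\kappa HM$. Hence $J\le m$.

The blocks of epoch $e$ other than its last add less than $V_e$ to $V$. So over this epoch, both $\langle h_s^2\rangle$ and the mass of the heavy points are at most $M+L\le2M$. Let $B$ be the largest value of $|\langle h_sd\rangle|$ over the epochs, with $B=0$ if there are none. By Lemma 4,
$$\mathcal G\ge2^{-9}(B-11M)_+-M. \tag{8}$$

Put $V_{J+1}=V$. Before the first epoch, the nonzero regressors have mass at most $M$, so they contribute at most $\sqrt{MV_1}$ to $|S|$. In epoch $e$, the heavy points contribute at most $\sqrt{2MV_{e+1}}$, and the others at most $B\sqrt{V_e/M}$. Since $V_e\le2^{e-J}V$ for $e\le J$,
$$|S|\le\frac{B+2M}{\sqrt M}\sum_{e=1}^{J+1}\sqrt{V_e}\le5(B+2M)\sqrt{V/M}.$$
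At detection this gives $B\ge(\Lambda/5-2)M$, and (8) yields $\mathcal G\ge50M$. □

### D. The complete scalar strategy

The strategy runs in *cycles* and forgets all data between them. A cycle starts with a search phase. Let $V>0$ be the final value of $\langle u^2\rangle$ in that phase, and put $s=\Lambda\sqrt{V/M}$.

The cycle continues with the ridge strategy for $\phi=h_s$ and $\lambda=L$, which predicts zero on heavy points. Let $\nu$ be the mass of the heavy points in this ridge phase. The cycle ends after the first block at which $\nu\ge M$. Thus $\nu\le2M$ at all times.

Fix any $w\in\mathbb R$ and let $z=ws$. We bound its gain on the three parts of a cycle.

1. In the search phase, by Lemma 5, it gains at most $2|w|\sqrt{ZV}-w^2V\le3M|z|-Mz^2/\Lambda^2$.
2. On the points of the ridge phase that are not heavy, $wu=z\phi$. By (7), it gains there at most $Lz^2+40M$ more than the network gains in that phase.
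3. On a heavy point it gains at most $2|wu|-(wu)^2\le2-z^2/2$. The total is at most $4M-\nu z^2/2$.

Let $\mathcal G_{\rm s}$ be the gain of the network in the search phase. Since $L\le M/(2\Lambda^2)$, over the cycle we have
$$\mathcal G(w)-\mathcal G\le3M|z|-\frac{Mz^2}{2\Lambda^2}-\frac{\nu z^2}2+44M-\mathcal G_{\rm s}. \tag{9}$$

After saturation, $s^2\ge\kappa H$, so no point is heavy and the cycle never ends. A completed cycle therefore had a detection, and so $\mathcal G_{\rm s}\ge50M$ and $\nu\ge M$. The right side of (9) is then at most
$$M\big(3|z|-z^2/2-6\big)<0 .$$
Every completed cycle thus has negative regret against every $w$.

At most one cycle is unfinished. If it has reached its ridge phase, (9) and $\mathcal G_{\rm s}\ge-M$ bound its regret by $(\frac92\Lambda^2+45)M$. Otherwise, Lemma 5 bounds its regret by $(2\Lambda^2+1)M$. Adding the two copies gives
$$\mathrm{Regret}_T\le10\Lambda^2MN=O(N\Psi),$$
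and Theorem 1 follows.

## VI. CONCLUDING REMARKS

On $\alpha$-spread networks, Theorem 1 shows how far the scalar bound of [1] can be improved once nonlinear rules are allowed. The condition number can be removed entirely, and the network factor multiplying $\log T$ then has order $\Delta/\log2\Delta$. Theorem 2 shows that for $p\ge2$ each doubling of a large $\kappa$ costs order $\Delta$ per node, until the regret becomes linear.

The saving of $\log2\Delta$ is due to the averaging over nodes in the cost of [1]. To see this, repeat each observation in the proof of (4) for a whole block on $\mathcal A$, with zero observations elsewhere, in the manner of [6]. A node of $\mathcal B$ then has individual regret of order at least $ND^2\Delta\log(2T/\Delta)$, already for $\kappa=1$.

We have not optimized the constants, and the one in the scalar upper bound is very large. We leave open the sharp dependence on $p$ and the rate on networks that are not $\alpha$-spread for a fixed $\alpha$, such as expanders.
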